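# How Much Can Extra Vectors Improve Sign Random Projections?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Wong (2018) lower the variance of sign random projections (SRP) by storing the angle from each data vector to an extra vector. They leave open how much several extra vectors can achieve, and which ones to use. The stored angles confine the angle $\theta$ of a pair to an interval $[\theta_-,\theta_+]$. We consider estimators that see the stored angles, the $k$ bits of each vector of the pair, and the random projections of the extra vectors. For any number of extra vectors, we prove that the Cramér–Rao bound is at least
$$\frac{\pi}{k}\cdot\frac{(\theta-\theta_-)(\theta_+-\theta)}{\theta_+-\theta_-}.$$
The constant $\pi$ is sharp, and a closed form estimator attains twice this value as $k\to\infty$.

We then study the asymptotic variance summed over all pairs of a dataset. The first singular vector, which is the recommended extra vector, can be worse than the best one by an unbounded factor. So can the first $m$ singular vectors together, for any fixed $m$. In contrast, a random data row is always within a factor of 6 in expectation. Lastly, $O(s\log(1/\epsilon))$ adaptively sampled rows come within an expected factor of 26 of the best $s$ extra vectors, up to an additive $\epsilon$ times the variance of SRP.

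## 1. Introduction

A random hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$ (Goemans & Williamson, 1995). Charikar (2002) turned this fact into a hashing scheme. Given a data matrix $X_{n\times p}$ with unit rows and a matrix $R_{p\times k}$ with i.i.d. $N(0,1)$ entries, we keep only the signs of $XR$. The rescaled Hamming distance between two rows then estimates their angle with variance $\theta(\pi-\theta)/k$.

### 1.1. Sign Random Projections With An Extra Vector

Kang and Wong (2018) also hash a unit vector $e$ and store its angle to every row. For rows $x,y$, the bits of $x,y,e$ fill a contingency table with cell probabilities
$$p_1=\tfrac{\theta+\theta_{xe}-\theta_{ye}}{2\pi},\quad p_2=\tfrac{\theta_{xe}+\theta_{ye}-\theta}{2\pi},\quad p_3=\tfrac{2\pi-\theta_{xe}-\theta_{ye}-\theta}{2\pi},\quad p_4=\tfrac{\theta+\theta_{ye}-\theta_{xe}}{2\pi}.$$
Their maximum likelihood estimator (MLE) has asymptotic variance $V/k$, where
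$$V(x,y,e)=\frac{4\pi^2}{\sum_i 1/p_i}, \tag{1}$$
and $V=0$ for linearly dependent vectors.

They take $e$ to be the first singular vector of $X$ as a heuristic, and pose the best choice of $e$ as a problem. They also outline an MLE with $s$ extra vectors. Its table has $2^{s+1}$ cells, whose probabilities are Gaussian orthant integrals, and its variance is not determined.

### 1.2. Later And Related Work

Kang et al. (2021) apply maximum likelihood and control variates to a wider class of hashing algorithms. Kang et al. (2026) give conditions under which the two methods have the same asymptotic variance. To our knowledge, this line of work contains no explicit variance bound that is tight up to a constant for every set of extra vectors, and no approximation guarantee for choosing them in SRP.

The interval allowed by the stored angles is known in metric search, where Connor et al. (2017) use it for deterministic filtering. Chen et al. (2022) split vectors along a reference vector and estimate the angle between the residuals. Estimating a Gaussian correlation from thresholded coordinates is the classical tetrachoric problem; see Xiao et al. (2023) for a recent treatment with varying thresholds.

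## 2. Our Contributions

We show that the filtering interval determines the best asymptotic variance up to a factor of 2 (Theorems 2.3 and 2.6). Choosing extra vectors therefore becomes a geometric problem. We construct datasets on which singular vectors solve this problem arbitrarily badly (Theorem 3.3). We then prove that sampled rows solve it well on every dataset (Theorems 3.5 and 4.1).

Our lower bound starts from the identity of Plackett (1954). Our sampling algorithm adapts the adaptive sampling of Deshpande et al. (2006), and its analysis uses the standard bound on the sum of ridge leverage scores (Cohen et al., 2017).

### 2.1. Our Setting

Let $E$ be the span of the extra vectors, which are chosen independently of $R$. For unit vectors $x,y$, write
$$x=a+u,\qquad y=b+v,\qquad a,b\in E,\quad u,v\in E^\perp .$$
The stored angles determine $a$, $b$, $\|u\|$ and $\|v\|$. Let $\beta=\|u\|\|v\|$, and let $\psi$ be the angle between $u$ and $v$. Then
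$$\cos\theta=\langle a,b\rangle+\beta\cos\psi. \tag{2}$$
As $\psi$ runs from $0$ to $\pi$, the angle $\theta$ runs from $\theta_-=\arccos(\langle a,b\rangle+\beta)$ to $\theta_+=\arccos(\langle a,b\rangle-\beta)$. We define
$$\Delta=\theta_+-\theta_-,\qquad B(x,y;E)=\frac{\pi(\theta-\theta_-)(\theta_+-\theta)}{\Delta},$$
with $B=0$ if $\Delta=0$. For $E=\{0\}$ we recover $B=\theta(\pi-\theta)$.

An *estimator* is given $E,a,b$. For each column $r$ of $R$ it observes
$$\sigma_x=\operatorname{sgn}\langle x,r\rangle,\qquad \sigma_y=\operatorname{sgn}\langle y,r\rangle,\qquad g=\text{the projection of } r \text{ onto } E.$$
Signs are $\pm1$, with $\operatorname{sgn}0=1$. The vector $g$ determines the bit of every vector in $E$, so this model includes all the contingency tables of Kang and Wong.

As in their work, the estimator does not use the rest of $R$, the bits of other rows, or the rule by which $E$ was selected. The only unknown parameter is then $\theta\in[\theta_-,\theta_+]$. We denote by $I$ the Fisher information about $\theta$ in one column.

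We write $|x\wedge y|$ and $|x\wedge y\wedge z|$ for the area and volume spanned by vectors. When $\theta_-<\theta<\theta_+$, we put
$$\alpha=\frac\psi2,\qquad \alpha'=\frac\pi2-\alpha,\qquad \gamma=\frac{d\theta}{d\psi}=\frac{\beta\sin\psi}{\sin\theta}=\frac{|u\wedge v|}{|x\wedge y|}.$$
Finally, $\kappa(t)=\sin t/t$.

### 2.2. Two Inequalities

The first inequality controls the information in two opposite wedges of the plane.

**Lemma 2.1.** *Let $M(t)=\int_0^\infty \rho\, e^{-\rho^2/2+\rho t}\,d\rho$. For all real $t$,*
$$\frac1{M(t)}+\frac1{M(-t)}\le 2\left(1+\tfrac35t^2\right).$$

*Proof.* We have $M(t)=\mathbb E e^{t\rho}$ for a Rayleigh variable $\rho$. Let $\rho'$ be an independent copy, and expand
$$\tfrac12\big(M(t)+M(-t)\big)=\sum_j m_jt^{2j},\qquad M(t)M(-t)=\sum_j c_jt^{2j}.$$
Here $m_0=c_0=1$ and $m_j=2^jj!/(2j)!$, so that $m_{j-1}=(2j-1)m_j$. Polar coordinates for $(\rho,\rho')$ give
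$$c_j=\frac{\mathbb E(\rho-\rho')^{2j}}{(2j)!}=(j+1)m_j\int_0^{\pi/2}(1-\sin\omega)^j\sin\omega\,d\omega\ \ge\ \frac{m_j}{j+2}.$$
The inequality follows by inserting a factor $\cos\omega$ in the integral.

It suffices to show that $c_j+\frac35c_{j-1}\ge m_j$ for $j\ge1$. For $j=1,2,3$ the right side is $1,\frac13,\frac1{15}$, and we use
$$c_1=2-\tfrac\pi2>0.429,\qquad c_2=\tfrac53-\tfrac\pi2>0.095,\qquad c_3\ge\tfrac1{75}.$$
For $j\ge4$,
$$\frac{c_j+\frac35c_{j-1}}{m_j}\ge\frac1{j+2}+\frac{3(2j-1)}{5(j+1)}=1+\frac{j^2-j-11}{5(j+1)(j+2)}>1. \qquad\square$$

The second inequality will convert the resulting bound into a statement about the interval. Fix $\alpha\in(0,\pi/2)$. For $\lambda\in[0,1]^2$ and $\omega\in(0,\pi)$, define
$$\phi_\lambda(\omega)=\left(1-\lambda_1+\lambda_1\frac{\sin^2\alpha}{\sin^2(\omega/2)}\right)^{1/2}\left(1-\lambda_2+\lambda_2\frac{\cos^2\alpha}{\cos^2(\omega/2)}\right)^{1/2},$$
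$$H(\lambda)=\left(\int_0^{2\alpha}\frac{d\omega}{\phi_\lambda}\right)^{-1}+\left(\int_{2\alpha}^{\pi}\frac{d\omega}{\phi_\lambda}\right)^{-1},$$
$$L(\lambda)=\frac{1+\frac35\kappa(\alpha)^2\lambda_1}{2\alpha}+\frac{1+\frac35\kappa(\alpha')^2\lambda_2}{2\alpha'}.$$

**Lemma 2.2.** *We have $L\le H$ on $[0,1]^2$.*

*Proof.* For each $\omega$, $\phi_\lambda(\omega)$ is a geometric mean of positive affine functions of $\lambda$, so it is concave in $\lambda$. By Cauchy–Schwarz, on either interval of integration,
$$\left(\int 1/\phi_\lambda\right)^{-1}=\inf\left\{\int f^2\phi_\lambda:\int f=1\right\}.$$
Hence $H$ is concave. As $L$ is affine, we need only check the four corners. At $(0,0)$ there is equality.

*The corner $(1,0)$.* Here $1/\phi_\lambda=\sin(\omega/2)/\sin\alpha$, so $2H=\cot(\alpha/2)+\cot\alpha'$. Convexity of $1/t-\cot t$ gives $\cot t\ge1/t-4t/\pi^2$ on $(0,\pi/2]$. Therefore
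$$2\alpha(H-L)\ge1-\tfrac35\kappa(\alpha)^2-\frac{2\alpha(\pi-\alpha)}{\pi^2}.$$
For $\alpha\le\pi/4$ this is at least $1-\frac35-\frac38>0$. For $\alpha\ge\pi/4$ it is at least $1-\frac{24}{5\pi^2}-\frac12>0$. The corner $(0,1)$ is symmetric.

*The corner $(1,1)$.* Here $1/\phi_\lambda=\sin\omega/\sin2\alpha$, so $H=1/(\sin\alpha\cos\alpha)$. Let $Q=\kappa^2(1+\frac35\kappa^2)^2$, which is decreasing on $[0,\pi/2]$. Then
$$2L/H=\cos\alpha\sqrt{Q(\alpha)}+\sin\alpha\sqrt{Q(\alpha')}\le\sqrt{Q(\alpha)+Q(\alpha')}.$$
By symmetry assume $\alpha\le\pi/4$. If $\alpha\le\pi/6$, the sum under the root is at most $Q(0)+Q(\pi/3)<2.56+1.37<4$. Otherwise it is at most $Q(\pi/6)+Q(\pi/4)<2.19+1.80<4$. $\square$

### 2.3. Our Lower Bound

**Theorem 2.3.** *For every subspace $E$ and every pair with $\theta_-<\theta<\theta_+$,*
$$1/I\ \ge\ B(x,y;E),$$
*with equality when $E$ is orthogonal to $x$ and $y$. In particular, every bounded unbiased estimator has variance at least $B/k$. The same bound holds for the asymptotic variance of the contingency table MLE, with any number of extra vectors from $E$.*

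*Proof.* **Step 1: reduction to wedges.** Put $h_x=\langle a,g\rangle/\|u\|$ and $h_y=\langle b,g\rangle/\|v\|$. Then
$$\sigma_x=\operatorname{sgn}(h_x+Z_x),\qquad \sigma_y=\operatorname{sgn}(h_y+Z_y), \tag{3}$$
where $Z_x,Z_y$ are standard normals with correlation $\cos\psi$, independent of $g$.

Identify $\operatorname{span}(u,v)$ with $\mathbb R^2$, and let $\xi$ be the projection of $r$ onto this plane. Let $z$ be the point of the plane with $\langle u,z\rangle=\langle a,g\rangle$ and $\langle v,z\rangle=\langle b,g\rangle$. Then $\langle x,r\rangle=\langle u,\xi+z\rangle$ and $\langle y,r\rangle=\langle v,\xi+z\rangle$.

The two bits thus record which of four wedges contains $\xi+z$. Let $\nu_1,\nu_2$ be the unit vectors along $u/\|u\|-v/\|v\|$ and $u/\|u\|+v/\|v\|$. The bits disagree on the wedges with axes $\pm\nu_1$ and half-angle $\alpha$. They agree on the wedges with axes $\pm\nu_2$ and half-angle $\alpha'$. Given $g$, a wedge $W$ has probability $D\,A_W$, where
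$$D=\frac{e^{-\|z\|^2/2}}{2\pi},\qquad A_W=\int_We^{-\|t\|^2/2+\langle t,z\rangle}\,dt.$$

Plackett's identity states that the derivative of the standard bivariate normal distribution function with respect to the correlation is the density. The density at $(h_x,h_y)$ is $D/\sin\psi$. Hence
$$\frac{\partial}{\partial\psi}\mathbb P[\sigma_x,\sigma_y\mid g]=-\sigma_x\sigma_y\,D. \tag{4}$$
Since $\mathbb P[\sigma_x\ne\sigma_y]=\theta/\pi$, and the law of $g$ does not depend on $\psi$, we obtain
$$\mathbb ED=\frac{\gamma}{2\pi},\qquad \gamma^2I=\mathbb E\Big[D\sum_W\frac1{A_W}\Big]. \tag{5}$$

**Step 2: bounding the information.** Suppose $W$ has axis $\nu$ and half-angle $\eta$. In polar coordinates, $A_W$ is the integral of $M(\langle t,z\rangle)$ over the unit vectors $t\in W$. Their average is $\kappa(\eta)\nu$. As $M$ is convex, Jensen's inequality gives $A_W\ge2\eta\,M(\kappa(\eta)\langle\nu,z\rangle)$. Lemma 2.1 now yields
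$$\sum_W\frac1{A_W}\le\frac{1+\frac35\kappa(\alpha)^2\langle\nu_1,z\rangle^2}{\alpha}+\frac{1+\frac35\kappa(\alpha')^2\langle\nu_2,z\rangle^2}{\alpha'}. \tag{6}$$

The vector $z$ is a centered Gaussian with some covariance $\Sigma$, possibly singular. Reweighting its law by $D/\mathbb ED$ gives a centered Gaussian with covariance $S=\mathrm{Id}-(\mathrm{Id}+\Sigma)^{-1}$.

Let $U$ have rows $u,v$, and let $G$ be the Gram matrix of $x,y$. The covariance of $U(\xi+z)$ is $G$, so $(\mathrm{Id}+\Sigma)^{-1}=U^TG^{-1}U$. We have $U\nu_1=\sin\alpha\,(\|u\|,-\|v\|)^T$ and $U\nu_2=\cos\alpha\,(\|u\|,\|v\|)^T$. Using $\|u\|^2+\|v\|^2\ge2\beta$,
$$1-\nu_1^TS\nu_1=\sin^2\alpha\,\frac{\|u\|^2+\|v\|^2+2\beta\cos\theta}{\sin^2\theta}\ge\frac{\beta\sin^2\alpha}{\sin^2(\theta/2)}=:1-\lambda_1,$$
$$1-\nu_2^TS\nu_2=\cos^2\alpha\,\frac{\|u\|^2+\|v\|^2-2\beta\cos\theta}{\sin^2\theta}\ge\frac{\beta\cos^2\alpha}{\cos^2(\theta/2)}=:1-\lambda_2.$$
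Thus $0\le\nu_i^TS\nu_i\le\lambda_i\le1$, and $\gamma^2=(1-\lambda_1)(1-\lambda_2)$. Combining this with (5) and (6),
$$I\le\frac{L(\lambda)}{\pi\gamma}. \tag{7}$$

**Step 3: recovering the interval.** Let $\vartheta(\omega)$ be the angle given by (2) when $\psi$ is replaced by $\omega$. Then
$$\sin^2\tfrac{\vartheta(\omega)}2=\sin^2\tfrac{\theta_-}2+\beta\sin^2\tfrac\omega2,\qquad \cos^2\tfrac{\vartheta(\omega)}2=\cos^2\tfrac{\theta_+}2+\beta\cos^2\tfrac\omega2.$$
Setting $\omega=\psi$ shows that $\lambda_1=\sin^2\frac{\theta_-}2/\sin^2\frac\theta2$ and $\lambda_2=\cos^2\frac{\theta_+}2/\cos^2\frac\theta2$. It follows that
$$\phi_\lambda(\omega)=\frac{\sin\alpha\,\sin(\vartheta/2)}{\sin(\omega/2)\sin(\theta/2)}\cdot\frac{\cos\alpha\,\cos(\vartheta/2)}{\cos(\omega/2)\cos(\theta/2)}=\frac{\sin\psi\,\sin\vartheta}{\sin\omega\,\sin\theta}=\frac{\gamma}{\vartheta'(\omega)}.$$
Hence
$$H(\lambda)=\frac\gamma{\theta-\theta_-}+\frac\gamma{\theta_+-\theta}=\frac{\pi\gamma}B. \tag{8}$$
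Equations (7) and (8) and Lemma 2.2 give $I\le1/B$. If $a=b=0$, then $z=0$, and (5) gives $I=1/(\theta(\pi-\theta))=1/B$.

The derivatives in (4) are bounded, so the Cramér–Rao inequality applies to bounded estimators. A contingency table is a function of our observations, so its information is at most $kI$. $\square$

A bound of the same order holds in the worst case for biased estimators, at every $k$.

**Corollary 2.4.** *Suppose $\Delta>0$ and $\dim E^\perp\ge2$. Every estimator satisfies*
$$\sup_{\theta\in[\theta_-,\theta_+]}\mathbb E(\hat\theta-\theta)^2\ge\frac{\Delta^2}{40+5k\Delta/\pi}.$$

*Proof.* The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk below by $1/(k\,\mathbb EI+I_0)$. Here the prior has a smooth density that vanishes at the endpoints, and $I_0$ is its Fisher information. Give $t=(\theta-\theta_-)/\Delta$ the density $30t^2(1-t)^2$. Then $I_0=40/\Delta^2$. Theorem 2.3 says that $I\le1/(\pi\Delta t(1-t))$, so $\mathbb EI\le5/(\pi\Delta)$. $\square$

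If $E$ is known before hashing, we could instead hash the residuals $u,v$, estimate $\psi$ by Hamming distance, and substitute into (2). This takes the same storage per row. By the delta method its asymptotic variance is $V_{\rm res}/k$, where $V_{\rm res}=\gamma^2\psi(\pi-\psi)$.

**Corollary 2.5.** *If $\theta_-<\theta<\theta_+$, then $V_{\rm res}\le\min(1.006,\,1.6\gamma)/I$.*

*Proof.* Let $\ell=\max(\lambda_1,\lambda_2)$. By (7) and $\kappa\le1$, we have $I\,V_{\rm res}\le\gamma(1+\frac35\ell)\le1.6\gamma$. Also $\gamma\le\sqrt{1-\ell}$. The function $\sqrt{1-\ell}\,(1+\frac35\ell)$ is largest at $\ell=1/9$, where it is below $1.006$. $\square$

So extra vectors can never improve on the asymptotic variance of residual hashing by more than 0.6%. They lose by a large factor when $\gamma$ is small. Their advantage is that they can be applied to bits that have already been computed.

### 2.4. Our Estimator

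Two counts are enough to come within a factor of 2 of the lower bound.

> **Algorithm 1** Estimator For Any Number Of Extra Vectors
>
> *Pre-processing stage.* Store $\operatorname{sgn}(XR)$. In an orthonormal basis of $E$, store the projections onto $E$ of the rows of $X$ and the columns of $R$.
>
> *Estimation stage.* For each pair $x,y$:
>
> 1. Compute $\theta_-,\theta_+$. If they are equal, return $\theta_-$.
> 2. Compute $h_x=\langle a,g\rangle/\|u\|$ and $h_y=\langle b,g\rangle/\|v\|$ for each column.
> 3. Let $N_-$ count the columns with $-\sigma_x=\sigma_y=\operatorname{sgn}(h_x-h_y)$.
> 4. Let $N_+$ count the columns with $\sigma_x=\sigma_y=-\operatorname{sgn}(h_x+h_y)$.
> 5. Return $\hat\theta=\theta_-+\Delta N_-/(N_-+N_+)$, or the midpoint of the interval if both counts are zero.

**Theorem 2.6.** *Algorithm 1 satisfies*
$$\lim_{k\to\infty}k\,\mathbb E(\hat\theta-\theta)^2=2B,\qquad\text{and}\qquad \mathbb E(\hat\theta-\theta)^2\le\min\Big(\frac{\Delta^2}4,\frac{\pi\Delta}{k+1}\Big)\ \text{ for all } k.$$

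*Proof.* Assume $\Delta>0$. At $\psi=0$ we have $Z_x=Z_y$ in (3), so the event counted by $N_-$ is impossible. Given $g$, this event is a single disagreement pattern. By (4) and (5), its probability has derivative $1/(2\pi)$ in $\theta$, and therefore equals $(\theta-\theta_-)/(2\pi)$. Starting from $\psi=\pi$, the same argument shows that the event counted by $N_+$ has probability $(\theta_+-\theta)/(2\pi)$.

The events are disjoint, so $N=N_-+N_+$ is binomial with parameters $k$ and $q=\Delta/(2\pi)$. Given $N\ge1$, the estimator is unbiased with variance $(\theta-\theta_-)(\theta_+-\theta)/N$. Given $N=0$, its squared error is at most $\Delta^2/4$.

The limit follows from $k\,\mathbb E[N^{-1};N\ge1]\to1/q$ and $k\,\mathbb P[N=0]\to0$. The finite sample bound follows from $1/\max(N,1)\le2/(N+1)$ and $\mathbb E[1/(N+1)]\le1/((k+1)q)$. $\square$

The algorithm takes $O(k(1+\dim E))$ time per pair and evaluates no orthant probabilities. In effect it uses just two extra vectors, $a/\|u\|\pm b/\|v\|$, selected separately for each pair. With a single extra vector it offers no gain over the MLE in (1). For general $E$, Corollary 2.4 and Theorem 2.6 show that the minimax risk has order $\min(\Delta^2,\Delta/k)$.

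## 3. The Choice Of The Extra Vector

For rows $x_1,\dots,x_n$ and weights $w_{ij}\ge0$, define
$$\mathcal V(e)=\sum_{i<j}w_{ij}V(x_i,x_j,e),\qquad \mathcal B(E)=\sum_{i<j}w_{ij}B(x_i,x_j;E).$$
In this section all weights equal 1.

### 3.1. Geometric Forms Of The Variance

We use the two quantities
$$K(x,y;E)=\frac{\|u\|\|v\|-|\langle u,v\rangle|}{|x\wedge y|},\qquad T(x,y,e)=\frac{|x\wedge y\wedge e|^2}{|x\wedge y|\,|x\wedge e|\,|y\wedge e|}.$$
Each is set to zero when its denominator vanishes. Note that $T$ is symmetric in its three arguments. Applying $|x\wedge y\wedge e|\le|x\wedge y||x\wedge e|$ at both $x$ and $y$ gives $T\le|x\wedge y|$. When $E=\operatorname{span}(e)$ and $T>0$, we have $K=T/(1+|\cos\psi|)\ge T/2$.

**Lemma 3.1.** *We have $1.3K\le B\le2\pi K$.*

*Proof.* Both $B$ and $K$ vanish if $u,v$ are dependent. Otherwise, replacing $y$ by $-y$ changes neither, so assume $\alpha\le\pi/4$. Then $K=\gamma\tan\alpha$, and (8) gives $B=\pi K/(H\tan\alpha)$. Lemma 2.2 gives $H\ge1/(2\alpha)$, so $H\tan\alpha\ge1/2$.

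For the other direction, $1/\phi_\lambda(\omega)$ is at least $\sin(\omega/2)/\sin\alpha$ when $\omega\le2\alpha$, and at least $\cos(\omega/2)/\cos\alpha$ when $\omega\ge2\alpha$. Hence
$$H\le\tfrac12\cot\tfrac\alpha2+\tfrac12\cot\tfrac{\alpha'}2\le\cot\tfrac\alpha2.$$
So $H\tan\alpha\le1+\sec\alpha\le1+\sqrt2$, and $\pi/(1+\sqrt2)>1.3$. $\square$

**Lemma 3.2.** *We have $\frac23\pi T\le V\le\pi T$.*

*Proof.* Assume the vectors are independent. Put $q_i=\pi p_i>0$, so that $\sum q_i=\pi$. The classical formula for the Gram determinant of a spherical triangle is $|x\wedge y\wedge e|^2=4\prod\sin q_i$. The addition formulas give
$$\sum_i\cot q_i=\frac{\sin(q_1+q_2)\sin(q_1+q_3)\sin(q_1+q_4)}{\prod_i\sin q_i}.$$
The numerator is $|x\wedge e||y\wedge e||x\wedge y|$. Therefore $T=4/\sum\cot q_i$, and
$$\frac V{\pi T}=\frac{\sum\cot q_i}{\sum1/q_i}\le1.$$

For the lower bound, sort the $q_i$ in increasing order and write $q_1+q_2=\tau\pi/2$, with $0<\tau\le1$. For positive $q,q'$ with $q+q'=2t<\pi$, log-concavity of $\kappa$ gives
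$$\frac{\cot q+\cot q'}{1/q+1/q'}=\frac{\kappa(2t)}{\kappa(q)\kappa(q')}\ge\frac{\kappa(2t)}{\kappa(t)^2}=t\cot t.$$
The function $t\cot t$ is concave, with values $1,\pi/4,0$ at $0,\pi/4,\pi/2$. So this ratio is at least $1-\tau/4$ for $(q_1,q_2)$, and at least $3\tau/4$ for $(q_3,q_4)$.

We have $1/q_1+1/q_2\ge8/(\tau\pi)$. Since $\tau\pi/4\le q_3\le q_4$, we also have $1/q_3+1/q_4\le4/(\tau\pi)+4/((4-3\tau)\pi)$. The second sum is thus at most $(2-\tau)/(4-3\tau)$ times the first. As $1-\tau/4\ge3\tau/4$, we conclude that
$$\frac V{\pi T}\ge\frac{(4-3\tau)(1-\tau/4)+(2-\tau)\,3\tau/4}{6-4\tau}=\frac{4-5\tau/2}{6-4\tau}\ge\frac23. \qquad\square$$

### 3.2. Examples Where Singular Vectors Fail

Let $E_m$ be the span of the first $m$ right singular vectors of $X$. We compare our lower bound for $E_m$ with the variance that the Kang–Wong estimator attains using one other vector.

**Theorem 3.3.**

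*(i) There are datasets of four unit vectors in $\mathbb R^3$ for which $\mathcal B(E_1)/\mathcal V(e)$ is arbitrarily large, with $e=(0,0,1)$.*

*(ii) For all $m,N\ge1$, there are a dataset of $2N+m$ unit vectors in $\mathbb R^{m+2}$ and a row $e$ such that $\mathcal B(E_m)\ge N/4$ and $\mathcal V(e)\le2m^2$.*

*Proof.* (i) Let $\epsilon\to0$, and take
$$x_{1,2}=(\cos\epsilon,\ 0,\ \pm\sin\epsilon),\qquad x_{3,4}=\Big(\tfrac{\cos\epsilon}{\sqrt2},\ \sin\epsilon,\ \pm\tfrac{\cos\epsilon}{\sqrt2}\Big).$$
The pairs $\{x_1,x_2\}$ and $\{x_3,x_4\}$ are coplanar with $e$. For the other pairs, the volume in $T(x_i,x_j,e)$ is $O(\epsilon)$ and the denominator tends to $1/2$. So $\mathcal V(e)=O(\epsilon^2)$ by Lemma 3.2.

On the other hand,
$$X^TX=\begin{pmatrix}3\cos^2\epsilon&\sqrt2\sin\epsilon\cos\epsilon&0\\ \sqrt2\sin\epsilon\cos\epsilon&2\sin^2\epsilon&0\\0&0&1+\sin^2\epsilon\end{pmatrix}.$$
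Its top eigenvector is $e'=(\cos t,\sin t,0)$ with $t/\epsilon\to\sqrt2/3$. Thus
$$T(x_1,x_2,e')=\frac{\sin2\epsilon\,\sin^2t}{1-\cos^2\epsilon\cos^2t}\sim\frac{4\epsilon}{11}.$$
Since $B\ge K\ge T/2$, the ratio is $\Omega(1/\epsilon)$.

(ii) Let $f_1,\dots,f_{m+2}$ be orthonormal. By continuity, there is an $\eta\in[0.25/N,\,0.3/N]$ with $\eta\sqrt{1-2\eta^2}=1/(4N)$. Take $N$ copies of each of
$$x_\pm=\sqrt{1-2\eta^2}\,f_1+\eta(f_{m+1}\pm f_{m+2}),$$
together with the $m$ further rows $(f_1-f_{m+1})/\sqrt2,\ f_2,\dots,f_m$.

The choice of $\eta$ makes $X^TX$ diagonal. Its first $m$ entries are at least 1, and the last two are at most $\frac12+2N\eta^2<1$. So $E_m=\operatorname{span}(f_1,\dots,f_m)$. The residuals of $x_+$ and $x_-$ are orthogonal and have length $\sqrt2\eta$, while $|x_+\wedge x_-|\le\|x_+-x_-\|=2\eta$. Each of the $N^2$ such pairs has $B\ge K\ge\eta$, which gives $\mathcal B(E_m)\ge N/4$.

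Now take $e=x_+$. Pairs containing $x_+$, and pairs of equal rows, have $V=0$. A pair consisting of $x_-$ and a further row has $V\le\pi T\le\pi|x_+\wedge x_-|\le2\pi\eta$. A pair of further rows has $V\le\pi$. Hence
$$\mathcal V(e)\le0.6\pi m+\pi\tbinom m2\le2m^2. \qquad\square$$

In both examples, the singular subspace passes near a close pair of rows but is pulled out of their plane by the other rows. This costs little in squared distance, but much more in variance.

### 3.3. A Random Row Is Nearly Optimal

The next lemma is an analogue of the triangle inequality for triples. Lerman and Whitehouse (2009) prove inequalities of this form for a different function, the polar sine.

**Lemma 3.4.** *For all unit vectors $x,y,z,e$,*
$$T(x,y,z)\le\tfrac43\big[T(x,y,e)+T(x,z,e)+T(y,z,e)\big].$$

*Proof.* The claim is immediate if $x,y,z$ are dependent or $e\in\{\pm x,\pm y,\pm z\}$. Otherwise the products
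$$P_x=|x\wedge e||y\wedge z|,\qquad P_y=|y\wedge e||x\wedge z|,\qquad P_z=|z\wedge e||x\wedge y|$$
are positive. Let $\delta(y,z)$ be the sine of the angle between the projections of $y$ and $z$ onto $x^\perp$. Then
$$\delta(y,z)^2=T(x,y,z)\,\frac{|y\wedge z|}{|x\wedge y||x\wedge z|}.$$
The sine of the angle between lines is a metric, so $\delta(y,z)\le\delta(y,e)+\delta(z,e)$. Squaring and applying Cauchy–Schwarz gives
$$\frac{P_x}{P_y+P_z}\,T(x,y,z)\le T(x,y,e)+T(x,z,e).$$
Add the three versions of this inequality. By Nesbitt's inequality, the three fractions on the left sum to at least $3/2$. $\square$

**Theorem 3.5.** *For every dataset, with all pairs weighted equally,*
$$\frac1n\sum_{l=1}^n\mathcal V(x_l)\le6\inf_e\mathcal V(e).$$
*The constant 6 cannot be replaced by a number below 3.*

*Proof.* Let $x,y,z$ be independent uniformly random rows. For any $e$, Lemmas 3.2 and 3.4 give
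$$\mathbb EV(x,y,z)\le\pi\,\mathbb ET(x,y,z)\le4\pi\,\mathbb ET(x,y,e)\le6\,\mathbb EV(x,y,e).$$
Multiplying by $n^2/2$ proves the bound.

For the last claim, take $n-2$ copies of $f_1$ and one copy each of $f_2,f_3$, with these three vectors orthonormal. Then $\mathcal V(f_2)=\mathcal V(f_3)=(n-2)\mathcal V(f_1)>0$. The average over rows is $3(1-2/n)\mathcal V(f_1)$. $\square$

Kang and Wong mention using an existing row as a way to avoid hashing again. Theorems 3.3 and 3.5 show that, if the row is random, this choice has a guarantee that the singular vector lacks.

## 4. Choosing Several Extra Vectors

We now allow arbitrary weights $w_{ij}\ge0$, which may for example select the pairs of near neighbors. Let $\mathcal B_s$ be the infimum of $\mathcal B(E)$ over subspaces of dimension at most $s$. Thus $\mathcal B_0/k$ is the total variance of SRP. By Theorem 2.3, $\mathcal B_s/k$ is a lower bound for every choice of $s$ extra vectors.

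> **Algorithm 2** Sampling The Extra Vectors
>
> Start with $F=\{0\}$ and repeat $t$ times:
>
> 1. Compute $c_{ij}=w_{ij}K(x_i,x_j;F)$. Stop if all are zero.
> 2. Draw $8s$ pairs independently, with probabilities proportional to $c_{ij}$.
> 3. Replace $F$ by the span of $F$ and both rows of every drawn pair.

**Theorem 4.1.** *For every dataset, all weights and all $s,t\ge1$, Algorithm 2 selects at most $16st$ rows, and their span satisfies*
$$\mathbb E\,[2\mathcal B(F)]\le26\,\mathcal B_s+10\cdot4^{-t}\,\mathcal B_0.$$

By Theorem 2.6, $2\mathcal B(F)/k$ is the total asymptotic variance of Algorithm 1 with these rows as extra vectors.

*Proof.* We first record a fact about arbitrary vectors $\zeta_0,\dots,\zeta_J$. Let $d_j$ be the distance from $\zeta_j$ to the span of the others. If $\dim E\le s$, then
$$\sum_j\min(1,d_j^2)\le2s+2\sum_j\operatorname{dist}(\zeta_j,E)^2. \tag{9}$$
To see this, let $\Gamma$ be their Gram matrix, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. We have
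$$\frac1{[(\mathrm{Id}+\Gamma)^{-1}]_{jj}}=\min_{\ell:\ \ell_j=1}\ell^T(\mathrm{Id}+\Gamma)\ell\ge1+d_j^2.$$
Summing over $j$ gives
$$\sum_j\frac{d_j^2}{1+d_j^2}\le\sum_i\frac{\mu_i}{1+\mu_i}\le s+\sum_{i>s}\mu_i.$$
The last sum is at most $\sum_j\operatorname{dist}(\zeta_j,E)^2$ by the Eckart–Young theorem. Now (9) follows from $\min(1,d^2)\le2d^2/(1+d^2)$.

Next, for $x\ne\pm y$, the inequality of arithmetic and geometric means gives
$$K(x,y;E)=\inf_{|\mu\nu|=1}\frac{\operatorname{dist}(\mu x+\nu y,\,E)^2}{2|x\wedge y|}. \tag{10}$$
In particular, $K$ cannot increase when $E$ grows.

Discard the pairs with $x=\pm y$, which cost nothing. Index the others by $q$, and put $\mathcal K(E)=\sum_qw_qK_q(E)$. Fix a subspace $E$ of dimension at most $s$ and a number $C^*>\mathcal K(E)$. By (10), we can choose a vector $z_q$ in the plane of each pair such that
$$\sum_q\operatorname{dist}(z_q,E)^2\le C^*,\qquad w_qK_q(F')\le\operatorname{dist}(z_q,F')^2\ \text{ for every subspace } F'.$$
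These vectors are used only in the analysis.

Consider a round that starts from $F$, with $C=\sum_q c_q>0$, and ends at $F'$. Put $\zeta_q=z_q/\sqrt{c_q}$ whenever $c_q>0$. Let $q_1,\dots,q_J$ be the draws, where $J=8s$. Since $F'$ contains $F$ and all the drawn $\zeta_{q_j}$,
$$\mathcal K(F')\le\sum_{q:\,c_q>0}c_q\min\big(1,\ \operatorname{dist}(\zeta_q,\operatorname{span}(\zeta_{q_1},\dots,\zeta_{q_J}))^2\big).$$
Let $q_0$ be one more independent draw. Then $\mathbb E\operatorname{dist}(\zeta_{q_0},E)^2\le C^*/C$. By exchangeability, and by (9) applied to $\zeta_{q_0},\dots,\zeta_{q_J}$,
$$\mathbb E\,\mathcal K(F')\le C\,\mathbb E\min(1,d_0^2)\le\frac{2s}{8s+1}\,C+2C^*\le\frac C4+2C^*.$$
This also holds when $C=0$.

After $t$ rounds the expected value of $\mathcal K$ is therefore at most $4^{-t}\mathcal K(\{0\})+\frac83C^*$. Let $C^*$ decrease to $\mathcal K(E)$, apply Lemma 3.1 on both sides, and take the infimum over $E$. We obtain
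$$\mathbb E[2\mathcal B(F)]\le\frac{4\pi}{1.3}\Big(4^{-t}\mathcal B_0+\frac83\mathcal B_s\Big),$$
which implies the claim. $\square$

With $P$ pairs of positive weight, Algorithm 2 takes $O(Pp+st(np+P))$ arithmetic operations if the residual inner products are updated after each new row. It computes the exact angles of these pairs once. It is therefore suited to saving storage, rather than to avoiding that computation.

Some relaxation of the selection problem is unavoidable for general weights.

**Theorem 4.2.** *Deciding whether $\mathcal B(E)=0$ for some $E$ of dimension at most $s$ is NP-hard, even for orthonormal rows and weights in $\{0,1\}$. Hence, unless P = NP, no polynomial time algorithm returns $s$ rational vectors whose span is always within a finite factor of $\mathcal B_s$.*

*Proof.* Given a graph on $n$ vertices, let the rows be the standard basis vectors, and let $w$ be the adjacency matrix. Then $\mathcal B(E)=0$ if and only if the residuals $u_i,u_j$ are dependent for every edge $ij$. This condition can be checked in polynomial time.

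The rows of a vertex cover span such a subspace. Conversely, suppose $\mathcal B(E)=0$. The residuals have rank at least $n-\dim E$, so that many of them are linearly independent. No edge joins two of these, and so the remaining vertices form a cover of size at most $\dim E$. The least possible dimension is therefore the vertex cover number, which is NP-hard to compute (Karp, 1972). $\square$

## 5. Future Work

The best constant in Theorem 3.5 lies between 3 and 6, and we have not determined it. We also do not know whether $O(s)$ vectors can be found in polynomial time with a constant factor guarantee and no additive term.

Our lower bound assumes independent Gaussian columns. It does not cover the orthogonalized columns of Super-Bit LSH (Ji et al., 2012), or estimators that use all of $R$ or the bits of other rows. Our selection results concern the limit of large $k$, and we have run no experiments. Singular vectors may still work well on particular datasets.

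## 6. Conclusion

In the setting of Kang and Wong, the value of any set of extra vectors is determined, up to a factor of 2 in asymptotic variance, by the interval to which the stored angles confine $\theta$. Two counts achieve this accuracy, so exponentially large contingency tables have at most a factor of 2 left to gain. The choice of the extra vectors can matter far more. Singular vectors can lose an unbounded factor, while sampled data rows have guarantees on every dataset.

## References

Charikar, M. S. Similarity estimation techniques from rounding algorithms. In *STOC*, pp. 380–388, 2002.

Chen, P. H., Chang, W.-C., Yu, H.-F., Dhillon, I. S., and Hsieh, C.-J. FINGER: Fast inference for graph-based approximate nearest neighbor search. arXiv:2206.11408, 2022.

Cohen, M. B., Musco, C., and Musco, C. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

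Connor, R., Vadicamo, L., and Rabitti, F. High-dimensional simplexes for supermetric search. arXiv:1707.08370, 2017.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2:225–247, 2006.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Goemans, M. X. and Williamson, D. P. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

Ji, J., Li, J., Yan, S., Zhang, B., and Tian, Q. Super-bit locality-sensitive hashing. In *NIPS*, pp. 108–116, 2012.

Kang, K. and Wong, W. P. Improving sign random projections with additional information. In *ICML*, PMLR 80, 2018.

Kang, K., Kushnarev, S., Wong, W. P., Pratap, R., Yeo, H., and Chen, Y. Improving hashing algorithms for similarity search via MLE and the control variates trick. In *ACML*, PMLR 157:814–829, 2021.

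Kang, K., Wang, K., Zhang, D., Pratap, R., Verma, B. D., and Wong, B. H. W. It's all in the (exponential) family: An equivalence between maximum likelihood estimation and control variates for sketching algorithms. arXiv:2601.22378, 2026.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

Lerman, G. and Whitehouse, J. T. On d-dimensional d-semimetrics and simplex-type inequalities for high-dimensional sine functions. *Journal of Approximation Theory*, 156:52–81, 2009.

Plackett, R. L. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

Xiao, Y.-H., et al. One-bit covariance reconstruction with non-zero thresholds: Algorithm and performance analysis. arXiv:2303.16455, 2023.
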